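# A Sharp Power Bound for Exact and Finite-Sample Valid One-Sided Permutation Tests of Restricted Mean Survival Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The studentized permutation test for two restricted mean survival times (RMSTs) has two guarantees. In its randomized form it rejects with probability exactly $\alpha$ when the groups are exchangeable, and it keeps its level asymptotically on the rest of the null hypothesis. We ask how much power is lost if the second guarantee must hold at every sample size while the first is retained. We consider the nonparametric model with unknown independent right censoring, in which follow-up reaches the time horizon with positive probability. For the two-sided hypothesis there is no asymptotic loss. For the one-sided hypothesis there is none if censoring is excluded. But once censoring is possible, even if it is arbitrarily light and common to both groups, the two guarantees force the power function to have zero slope in the survival distributions at exchangeability. We derive the resulting bound on local power and construct randomized tests that attain it in the least favorable direction. At the one-sided level 2.5%, the best such test asymptotically needs 72% more patients than the studentized test to guarantee 80% power. The loss disappears if either guarantee is relaxed by a suitable amount that decays faster than every power of the sample size.

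**Keywords:** finite-sample validity, permutation methods, power envelope, restricted mean survival time, right censoring, weak null hypothesis.

## 1 Introduction

Comparisons of restricted mean survival times (RMSTs) need no proportional hazards assumption, but the usual normal approximation is liberal in small trials. Horiguchi and Uno (2020) therefore proposed a permutation test. Ditzhaus, Yu and Xu (2021) showed that this test can miss its level when the RMSTs agree but the groups are not exchangeable, and they repaired it by studentization. Their test belongs to a line of work (Neuhaus, 1993; Janssen, 1997; Chung and Romano, 2013) that combines exactness under exchangeability with asymptotic validity under a weak null hypothesis. Since the motivation comes from small samples, it is natural to ask whether the word "asymptotic" can be removed while exactness is kept.

Results for uncensored data suggest that it can. The RMST is the mean of a bounded variable, so the impossibility theorem of Bahadur and Savage (1956) does not apply. Finite-sample validity and asymptotic efficiency are compatible for a bounded mean (Romano and Wolf, 2000). For example, Gaffke's interval is valid (Vlassis and Thomas, 2026) and efficient (Ming et al., 2026). Schlag (2008) studied finite-sample tests for two bounded means. Sudijono, Dobriban and Tchetgen Tchetgen (2026) found settings with binary outcomes in which Fisher's randomization test is itself valid under the weak null.

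The closest negative results concern different requirements. Dutz and Zhang (2025) show that several one-sample null hypotheses have no group invariance. McCormack (2025) characterizes the multinomial hypotheses that admit nontrivial unbiased tests. Neither result settles our question, because we require equality with $\alpha$ only under exchangeability and allow the test to be conservative elsewhere.

In this paper we answer the question under unknown independent right censoring.

1. A one-sided test with both guarantees must, under exchangeability, reach a decision that is independent of each single patient's survival time. This holds at every sample size, even if the guarantees are required only for light censoring common to both groups.
2. Near exchangeability, its local power is at most that of a Gaussian test with a rejection region of the form $(c_1,c_2)\cup(c_3,\infty)$. In the least favorable direction this bound is attained, by tests that are valid even under unequal censoring.
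3. For the two-sided hypothesis, some test with both guarantees is asymptotically equivalent to the test of Ditzhaus et al. (2021).

To our knowledge, neither the bound nor this gap between one-sided and two-sided testing has been described before. The first step treats the power function as a polynomial, as McCormack (2025) does. Algebraic arguments of this kind go back to Linnik (1968).

Section 2 gives the model and the results. Section 3 evaluates the bound, and Section 4 discusses its scope. All proofs are in the appendix.

## 2 Methodology

Let $T_{ij}\sim S_i$ and $C_{ij}\sim G_i$ $(i=1,2;\ j=1,\dots,n_i)$ be independent survival and censoring times. The survival functions $S_i$ and $G_i$ may have jumps. We observe
$$O_{ij}=(X_{ij},\delta_{ij}),\qquad X_{ij}=T_{ij}\wedge C_{ij},\quad \delta_{ij}=\mathbf 1\{T_{ij}\le C_{ij}\},$$
and write $P_i$ for the law of $O_{i1}$. For a fixed $\tau>0$ the RMSTs are $\mu_i=\int_0^\tau S_i(t)\,dt$. The hypotheses of interest are
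$$\mathcal H_\le:\ \mu_1\le\mu_2\qquad\text{and}\qquad \mathcal H_=:\ \mu_1=\mu_2 .$$
We put $n=n_1+n_2$. Limits are taken as $n\to\infty$ with $n_i/n\to\kappa_i\in(0,1)$.

We use two models.

- The *full model* $\mathcal M$ contains all $(S_1,G_1,S_2,G_2)$ with $P(X_{i1}\ge\tau)>0$ for $i=1,2$. This is the model of Ditzhaus et al. (2021).
- For $\varepsilon\in(0,1]$, the submodel $\mathcal M_\varepsilon$ also requires $G_1=G_2$ and $P(C_{11}<\tau)<\varepsilon$.

Fix $\alpha\in(0,1)$. A test is a measurable function $\varphi$ of the observations with values in $[0,1]$. We take it to be symmetric within each group, since averaging over reorderings within groups does not change $E\varphi$. On a given model, we call $\varphi$

- *exact* if $E\varphi=\alpha$ whenever $S_1=S_2$ and $G_1=G_2$;
- *valid* for a hypothesis if $E\varphi\le\alpha$ whenever that hypothesis holds.

Both are finite-sample properties. Every permutation test with the usual randomization at its critical value is exact.

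We need some standard facts about the Kaplan–Meier estimators $\widehat\mu_i=\int_0^\tau\widehat S_i(t)\,dt$, where $\widehat S_i$ is continued horizontally after the last observation. Let $dA_i=-dS_i/S_{i-}$ be the hazard measure. By Hadamard differentiability (van der Vaart and Wellner, 1996, Example 3.9.31), $\widehat\mu_i$ is asymptotically linear with the bounded influence function
$$\xi_i(O)=-\int_{[0,\tau)}\frac{\int_u^\tau S_i(t)\,dt}{S_i(u)G_{i-}(u)}\,dM_i(u),\qquad M_i(u)=\delta\mathbf 1\{X\le u\}-A_i(X\wedge u). \tag{1}$$
The same function is the gradient of $\mu_i$ as a functional of $P_i$. The asymptotic variance of $\sqrt n(\widehat\mu_1-\widehat\mu_2)$ is $\sigma^2=\sum_i E\xi_i^2/\kappa_i$. With the consistent estimator $\widehat\sigma^2$ of Ditzhaus et al. (2021), set
$$Z_n=\sqrt n(\widehat\mu_1-\widehat\mu_2)/\widehat\sigma,\qquad \psi_1(z)=\mathbf 1\{z>z_{1-\alpha}\},\qquad \psi_2(z)=\mathbf 1\{|z|>z_{1-\alpha/2}\}.$$
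By their Theorem 2, the one-sided and two-sided studentized permutation tests are asymptotically equivalent to $\psi_1(Z_n)$ and $\psi_2(Z_n)$ when $\sigma>0$.

### 2.1 A finite-sample obstruction

**Theorem 1.** *Let $n_1,n_2\ge1$ and $\varepsilon\in(0,1]$. Suppose that $\varphi$ is exact and valid for $\mathcal H_\le$ on $\mathcal M_\varepsilon$. Then, whenever $S_1=S_2$ and $G_1=G_2$,*
$$E\{(\varphi-\alpha)f(T_{ij})\}=0\qquad\text{for all } i,j \text{ and all bounded measurable } f. \tag{2}$$

The reason is as follows. At an exchangeable point the power attains its maximum over $\mathcal H_\le$, so its gradient must be parallel to the gradient of the RMST. The power is a polynomial of degree at most $n$ in the laws of the observations. When censoring can occur at many time points, no nonzero polynomial vector of that degree has the required direction.

In particular, a better variance estimator cannot make the one-sided permutation test valid.

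**Corollary 1.** *Consider any statistic that has the sign of $\widehat\mu_1-\widehat\mu_2$. For all $n_1,n_2$ and $\varepsilon$, the randomized permutation test that rejects for large values of this statistic is not valid for $\mathcal H_\le$ on $\mathcal M_\varepsilon$.*

### 2.2 The power bound

A power function with zero slope that stays below $\alpha$ on one side must have nonpositive curvature. This suggests a third Gaussian test, whose power function has zero slope and zero curvature at the origin. Let $\Phi$ be the standard normal distribution function.

**Lemma 1.** *There are unique numbers $c_1<c_2<c_3$ such that $\psi_3(z)=\mathbf 1\{z\in(c_1,c_2)\cup(c_3,\infty)\}$ satisfies*
$$\int\psi_3\,d\Phi=\alpha,\qquad \int z\,\psi_3(z)\,d\Phi(z)=0,\qquad \int(z^2-1)\psi_3(z)\,d\Phi(z)=0. \tag{3}$$

The power of $\psi_3$ against $N(\lambda,1)$ is
$$\Pi(\lambda)=\Phi(\lambda-c_1)-\Phi(\lambda-c_2)+\Phi(\lambda-c_3).$$

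Fix an exchangeable point $(S,G,S,G)\in\mathcal M_\varepsilon$. Let $T$, $O$ and $\xi$ be a survival time, the corresponding observation and the influence function at this point, and let $F=1-S$. For a bounded $f$ with $Ef(T)=0$, consider the local alternatives
$$dF_1=\Bigl(1+\frac{f}{\kappa_1\sqrt n}\Bigr)dF,\qquad dF_2=\Bigl(1-\frac{f}{\kappa_2\sqrt n}\Bigr)dF,\qquad G_1=G_2=G. \tag{4}$$
We write $E_f$ for expectation under (4), and define
$$\Delta=\frac{E\{f(T)(T\wedge\tau)\}}{\kappa_1\kappa_2},\qquad h(O)=E\{f(T)\mid O\},\qquad \lambda=\Bigl(\frac{Eh^2}{\kappa_1\kappa_2}\Bigr)^{1/2}.$$
Under (4) we have $\sqrt n(\mu_1-\mu_2)=\Delta$.

**Theorem 2.** *Let each $\varphi_n$ be exact and valid for $\mathcal H_\le$ on $\mathcal M_\varepsilon$. For every alternative (4) with $\Delta>0$,*
$$\limsup_{n\to\infty}E_f\varphi_n\le\Pi(\lambda).$$

The base point may be free of censoring before $\tau$. What matters is that the test must be valid for some censored distributions too.

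Since $\xi$ is the gradient of the RMST, $\Delta=E(\xi h)/(\kappa_1\kappa_2)$. Le Cam's third lemma therefore gives $Z_n\to N(\Delta/\sigma,1)$ in distribution under (4). By Cauchy–Schwarz, $\lambda\ge\Delta/\sigma$, with equality when $h$ is a positive multiple of $\xi$.

This *least favorable direction* is of the form (4). To see this, define $f(T)$ by the integral (1) with $M$ replaced by the uncensored martingale $\mathbf 1\{T\le u\}-A(T\wedge u)$. Then $f$ is bounded and centered, and optional stopping at $C$ gives $h=\xi$.

### 2.3 Attaining the bound, and the two-sided test

**Theorem 3.** *There are tests $\varphi_{1,n},\varphi_{2,n},\varphi_{3,n}$, exact on $\mathcal M$ for every $n$, such that*
$$\varphi_{r,n}-\psi_r(Z_n)\to0\quad\text{in probability}\qquad(r=1,2,3)$$
*under every fixed element of $\mathcal M$ with $\sigma>0$, and hence under alternatives contiguous to it. They have the following properties.*

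*(i) For every $n$, $\varphi_{3,n}$ is valid for $\mathcal H_\le$ on $\mathcal M$.*

*(ii) For every $n$, $\varphi_{2,n}$ is valid for $\mathcal H_=$ on $\mathcal M$.*

*(iii) For every $n$, $\varphi_{1,n}$ is valid for $\mathcal H_\le$ on the submodel without censoring before $\tau$. On all of $\mathcal M$ its size for $\mathcal H_\le$ is $\alpha+O(n^{-k})$ for every $k$.*

The construction starts from Kaplan–Meier estimates on small blocks of patients. It converts them into a test whose power minus $\alpha$ is a nonnegative multiple of $w^r$, where $w$ is the mean difference of the block estimates. Because of bias, $w$ differs slightly from $\mu_1-\mu_2$. For $r=2,3$ the resulting excess under the null is at most quadratic in a distance between $P_1$ and $P_2$. It can be cancelled by subtracting a small multiple of an unbiased estimate of the squared distance, which preserves exactness.

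Theorems 2 and 3 together determine the best power that can be guaranteed for a given RMST difference.

**Corollary 2.** *Fix an exchangeable point of $\mathcal M_\varepsilon$ with $\sigma>0$, and fix $\Delta>0$. Then*
$$\max_{(\varphi_n)}\ \inf_f\ \limsup_{n\to\infty}E_f\varphi_n=\Pi(\Delta/\sigma)<\Phi(\Delta/\sigma-z_{1-\alpha}).$$
*The infimum is over the alternatives (4) with the given $\Delta$. The maximum is over sequences of tests that are exact and valid for $\mathcal H_\le$ on $\mathcal M_\varepsilon$. Its value is the same if both properties are required on $\mathcal M$.*

The right-hand side is the limiting power of the one-sided studentized permutation test.

## 3 Numerical illustration

Table 1 was obtained by solving (3) numerically. The sample size factor for a target power $\beta$ is $\{\lambda_\beta/(z_{1-\alpha}+z_\beta)\}^2$, where $\Pi(\lambda_\beta)=\beta$. The entries do not depend on $S$, $G$, $\tau$ or the allocation ratio.

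**Table 1.** The best exact and valid one-sided test, compared asymptotically with the studentized permutation test.

| $\alpha$ | $c_1$ | $c_2$ | $c_3$ | Power where the studentized test has 80% | Factor for 80% power | Factor for 90% power |
|---|---|---|---|---|---|---|
| 2.5% | −0.35 | −0.29 | 2.83 | 48.7% | 1.72 | 1.61 |
| 5% | −0.40 | −0.29 | 2.55 | 47.5% | 1.86 | 1.72 |

At $\alpha=2.5\%$, the upper critical value moves from 1.96 to 2.83. About 91% of the level is spent on the interval $(c_1,c_2)$, where the estimated effect has the wrong sign. These rejections cancel the slope and curvature produced by the upper tail.

## 4 Discussion and remarks

For the one-sided RMST comparison under unknown censoring, no test is at once exact, valid in finite samples and asymptotically as powerful as the studentized permutation test. Giving up finite-sample validity, as that test does, therefore avoids a substantial loss of power. For the two-sided hypothesis the three properties are compatible.

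The loss depends on exactness being an equality. The test $\varphi_{1,n}$ is exact and efficient, and its size exceeds $\alpha$ by $O(n^{-k})$ for every $k$. If we multiply it by the ratio of $\alpha$ to its size, it becomes valid, remains efficient and misses exactness by the same order. In particular, Theorem 2 does not cover permutation tests that are conservative under exchangeability.

Two further limitations should be noted. First, the tests in Theorem 3 serve to prove sharpness. They are randomized, they equal the constant $\alpha$ below some sample size, and we do not propose them for small trials. Second, the proof of Theorem 1 uses $n+2$ possible time points below $\tau$. Theorem 2 therefore says nothing about a model restricted to one fixed finite time grid. Ties are not the cause of the loss, as the remark in Appendix A shows.

## Appendix A. Proof of Theorem 1 and Corollary 1

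*Step 1: coordinates.* Take a grid $0\le t_1<\dots<t_L$ with $t_K<\tau\le t_{K+1}$ and $n+2\le K<L$. Let the survival and censoring distributions be supported on this grid, each giving positive mass to every grid point. For one group, put
$$s_j=P(T>t_j\mid T\ge t_j),\qquad s_j'=P(C>t_j\mid C\ge t_j)\qquad(j<L),$$
$$y_j=S(t_j-)G(t_j-),\qquad x_j=S(t_j)G(t_j-).$$
Then $y_1=1$, $x_L=0$, $x_j=s_jy_j$ and $y_{j+1}=s_j'x_j$. As the $s_j,s_j'$ range over $(0,1)$, the coordinates $(x_1,y_2,\dots,x_{L-1},y_L)$ range over the open set $1>x_1>y_2>\dots>y_L>0$. The condition $P(C<\tau)<\varepsilon$ defines a nonempty open subset $U$.

An event at $t_j$ is observed with probability $y_j-x_j$, and a censoring at $t_j$, $j<L$, with probability $x_j-y_{j+1}$. Hence $E\varphi$ is a polynomial of degree at most $n$ in the coordinates of the two groups.

Each coordinate is a monomial in the $s_j$ and $s_j'$. So the operator $s_j\,\partial/\partial s_j$, acting on group 1, maps every monomial in the coordinates to a multiple of itself. Apply this operator to $E\varphi$ and then set the two groups equal. The result is a polynomial $\Gamma_j(x,y)$ of degree at most $n$.

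*Step 2: the gradient vanishes.* With $l_k=(t_{k+1}\wedge\tau)-t_k>0$ for $k\le K$, we have $\mu=t_1+\sum_{k=1}^Kl_ks_1\cdots s_k$. Thus
$$R_j:=s_j\frac{\partial\mu}{\partial s_j}=\sum_{k=j}^Kl_k\frac{x_1\cdots x_k}{y_1\cdots y_k}.$$
Start from an exchangeable point in $U$ and perturb only $S_1$. Exactness and validity imply that $E\varphi$ has nonpositive derivative in every direction in which $\mu_1$ has negative derivative. A linear form that is nonpositive on an open half-space vanishes on its boundary. Hence $(\Gamma_j)_j=c\,(R_j)_j$, with a scalar $c$ depending on the point.

In particular, $\Gamma_1R_K=\Gamma_KR_1$ on $U$. Multiplying by $y_2\cdots y_K/x_1$ gives
$$l_K\,x_2\cdots x_K\,\Gamma_1=\Gamma_K\sum_{k=1}^Kl_k\,x_2\cdots x_k\,y_{k+1}\cdots y_K .$$
Since $U$ is open, this is an identity of polynomials. The sum on the right contains the monomial $l_1y_2\cdots y_K$, so none of $x_2,\dots,x_K$ divides it. Therefore $x_2\cdots x_K$ divides $\Gamma_K$.

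As $K-1>n$, this forces $\Gamma_K=0$. Since $R_K>0$, we get $c=0$ on $U$, and so every $\Gamma_j$ is the zero polynomial.

Exactness is also a polynomial identity, so it extends from $U$ to all exchangeable points on the grid. Differentiating it shows that the gradient with respect to $S_2$ vanishes at these points as well.

*Step 3: arbitrary distributions.* For an exchangeable point, let $e(t)$ be the expectation of $\varphi-\alpha$ when $T_{i1}$ is fixed at $t$. By symmetry of $\varphi$, the derivative of $E\varphi$ when survival mass in group $i$ is moved from $t'$ to $t$ equals $n_i\{e(t)-e(t')\}$. For distributions on the grid, Step 2 shows that $e$ is constant on the grid. Its mean is zero by exactness, so it vanishes there.

Write $e(t)$ as the expectation of a bounded kernel in the other $n-1$ survival times and the $n$ censoring times. Symmetrize this kernel separately in the two sets of arguments. For distributions on the grid and a grid point $t$, $e(t)$ is a polynomial that is homogeneous in the survival masses and homogeneous in the censoring masses. Its coefficients are positive multiples of the values of the symmetrized kernel. These values are therefore zero.

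Any finite set of times is contained in a grid as in Step 1. Hence the symmetrized kernel vanishes everywhere, and $e(t)=0$ for all $t$, $S$ and $G$. This proves (2). ∎

*Remark.* Suppose exactness and validity are required only for absolutely continuous distributions. Then (2), and with it Theorem 2, still holds at absolutely continuous base points. To see this, replace the $j$th atoms of $T$ and $C$ by uniform distributions on disjoint intervals $I_j$ and $I_j'$. Order them as $I_1<I_1'<I_2<\cdots$, with none containing $\tau$. Steps 1 and 2 are unchanged, with $t_j$ the midpoint of $I_j$. Step 3 shows that the symmetrized kernel, with $t$ as a further argument, integrates to zero over products of such intervals. Around almost every point, all sufficiently small cubes are such products. By Lebesgue's differentiation theorem, the kernel vanishes almost everywhere.

*Proof of Corollary 1.* Suppose the test were valid. Take $C=\tau$, and let $T$ equal $\tau$ with probability $p$ and $\tau/2$ otherwise. Apply (2) with $f=\mathbf 1_{\{\tau\}}/p$ and let $p\downarrow0$. It follows that $\varphi=\alpha$ whenever exactly one patient lives until $\tau$ and all others die at $\tau/2$.

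These data sets are permutations of each other, and the statistic takes both signs on them. But on one orbit, a permutation test lies strictly between 0 and 1 for at most one value of its statistic. This is a contradiction. ∎

## Appendix B. Proof of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Maximize $\int z^3\psi\,d\Phi$ over all measurable $\psi:\mathbb R\to[0,1]$ that satisfy (3). The constant $\alpha$ is feasible. Its vector of three moments is interior to the set of attainable vectors, because $0<\alpha<1$ and $1,z,z^2$ are linearly independent.

By the generalized Neyman–Pearson lemma (Lehmann and Romano, 2005, Theorem 3.6.1), a maximizer exists and is a.e. the indicator of the set where some monic cubic is positive. Up to a null set, this set is a half-line or has the stated form. A half-line $(c,\infty)$ violates the second condition in (3).

For uniqueness, let $\psi$ and $\psi'$ be two solutions, with monic cubics $\pi$ and $\pi'$. Then $\pi(\psi-\psi')\ge0\ge\pi'(\psi-\psi')$. These two functions have the same integral by (3), so $\psi=\psi'$ a.e. ∎

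*Proof of Theorem 2.* Unmarked expectations refer to the exchangeable base point. Note that $\Delta>0$ implies $\lambda>0$. Put
$$a_{1j}=\frac{h(O_{1j})}{\kappa_1\sqrt n},\qquad a_{2j}=-\frac{h(O_{2j})}{\kappa_2\sqrt n},\qquad U_n=\sum_{i,j}a_{ij}.$$
When $f$ is replaced by $tf$ in (4), the power is
$$\beta_n(t)=E\Bigl\{\varphi_n\prod_{i,j}(1+ta_{ij})\Bigr\}.$$
Exactness gives $\beta_n(0)=\alpha$. Since $E\{\varphi_nh(O_{ij})\}=E\{\varphi_nf(T_{ij})\}$, Theorem 1 gives $\beta_n'(0)=E(\varphi_nU_n)=0$. Validity gives $\beta_n(t)\le\alpha$ for small $t<0$. Hence
$$\beta_n''(0)=E\Bigl\{\varphi_n\Bigl(U_n^2-\sum a_{ij}^2\Bigr)\Bigr\}\le0 .$$
Moreover, $\sum a_{ij}^2\to\lambda^2$ in $L^1$. With $Y_n=U_n/\lambda$, we have shown
$$E\varphi_n=\alpha,\qquad E(\varphi_nY_n)=0,\qquad E\{\varphi_n(Y_n^2-1)\}\le o(1). \tag{5}$$

The $a_{ij}$ are independent, centered and uniformly $O(n^{-1/2})$. So $Y_n\to N(0,1)$ in distribution, and all exponential moments of $Y_n$ are bounded in $n$. Let $e_\lambda(z)=\exp(\lambda z-\lambda^2/2)$. Expanding the logarithm shows that $\prod(1+a_{ij})-e_\lambda(Y_n)\to0$ in probability. The convergence also holds in $L^1$, because $0\le\prod(1+a_{ij})\le e^{U_n}$ for large $n$.

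Let $\pi(z)=\pi_0+\pi_1z+\pi_2(z^2-1)$ interpolate $e_\lambda$ at $c_1,c_2,c_3$. The second and third derivatives of $e_\lambda$ are positive. Therefore $\pi_2>0$, and $e_\lambda-\pi$ has the sign of $\prod_k(z-c_k)$. The latter means that $(e_\lambda-\pi)_+=(e_\lambda-\pi)\psi_3$. By (5),
$$E_f\varphi_n=E\{\varphi_ne_\lambda(Y_n)\}+o(1)\le E\{(e_\lambda-\pi)_+(Y_n)\}+\pi_0\alpha+o(1).$$
The right side converges to $\int(e_\lambda-\pi)\psi_3\,d\Phi+\pi_0\alpha$. By (3) this equals $\int e_\lambda\psi_3\,d\Phi=\Pi(\lambda)$. ∎

## Appendix C. Auxiliary results

From now on we rescale time so that $\tau=1$. Let $\mathcal Lg(z)=zg(z)-g'(z)$ be Stein's operator, and let $N$ be standard normal. For $0<\rho<1$ define
$$\mathcal U_\rho g(z)=Eg\bigl(\rho z+\sqrt{1-\rho^2}\,N\bigr),\qquad \psi_{r,\rho}=\alpha+\rho\,(\mathcal U_\rho\psi_r-\alpha).$$

**Lemma 2.** *For $r\in\{1,2,3\}$ and $0<\rho<1$ there is a smooth $g\ge0$ with $\mathcal L^rg=\psi_{r,\rho}-\alpha$ and*
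$$g^{(j)}(z)=O\{(1+|z|)^{-r-j}\}\qquad\text{for every } j\ge0. \tag{6}$$

*Proof.* The function $\psi_r-\alpha$ is $\Phi$-orthogonal to all polynomials of degree less than $r$. Away from its $r$ jump points $u_1,\dots,u_r$, it has the sign of $\prod_k(u-u_k)$. Define
$$g_r(z)=e^{z^2/2}\int_z^\infty\frac{(u-z)^{r-1}}{(r-1)!}\{\psi_r(u)-\alpha\}e^{-u^2/2}\,du.$$
Since $\mathcal Lg=-e^{z^2/2}(e^{-z^2/2}g)'$, we have $\mathcal L^rg_r=\psi_r-\alpha$ a.e.

Positivity follows from the sign-change argument of Karlin and Novikoff (1963). From $u\mapsto(u-z)^{r-1}\mathbf 1\{u>z\}$, subtract its interpolating polynomial at $u_1,\dots,u_r$. By orthogonality this does not change the integral against $(\psi_r-\alpha)\,d\Phi$. The remainder is $\prod_k(u-u_k)$ times an $r$th divided difference of the truncated power, and that divided difference is nonnegative. Hence $g_r\ge0$.

Orthogonality also allows us to replace $\int_z^\infty$ by $-\int_{-\infty}^z$. On each of the two tails beyond the jump points, $g_r$ is therefore a constant multiple of
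$$\int_0^\infty s^{r-1}e^{-|z|s-s^2/2}\,ds.$$
So $g_r$ is the sum of a smooth function satisfying (6) and a bounded function with compact support. Gaussian smoothing preserves (6) for the first part. It turns the second part into a smooth function that decays rapidly together with all its derivatives.

Finally, Gaussian integration by parts gives $\mathcal U_\rho\mathcal L=\rho\,\mathcal L\,\mathcal U_\rho$. Thus $g=\rho^{r+1}\mathcal U_\rho g_r$ has all the required properties. ∎

The next lemma uses the leave-one-out device of Stein's method (Stein, 1986). Fix a smooth $\chi:\mathbb R\to[0,1]$ that is zero on $(-\infty,1]$ and one on $[2,\infty)$. For $q\ge36$ and $g$ from Lemma 2, put
$$\zeta(s,v)=\chi(v/q)\,v^{-r/2}g(s/\sqrt v),$$
read as zero for $v\le q$. For $W_1,\dots,W_m\in[-1,1]$ define
$$\Psi=\sum_{k_1,\dots,k_r\text{ distinct}}W_{k_1}\cdots W_{k_r}\;\zeta\Bigl(\sum_{k\notin\{k_1,\dots,k_r\}}W_k,\ \sum_{k\notin\{k_1,\dots,k_r\}}W_k^2\Bigr), \tag{7}$$
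where the sum is over ordered tuples. Let $Q=\sum_kW_k^2$ and $V=Q^{-1/2}\sum_kW_k$, with $V=0$ if $Q=0$.

**Lemma 3.** *(a) If the $W_k$ are i.i.d. with mean $w$, then $E\Psi=\Lambda w^r$ for some $\Lambda$ with $0\le\Lambda\le m^r\sup g$.*

*(b) There is a constant $C_g$, not depending on $m$, $q$ or the $W_k$, such that*
$$\bigl|\Psi-\chi(Q/q)\{\psi_{r,\rho}(V)-\alpha\}\bigr|\le C_g\,q^{-1/2}.$$

*Proof.* Part (a) follows from independence and $0\le\zeta\le\sup g$.

For (b), both terms vanish if $Q\le q$. Otherwise put $u_k=W_k/\sqrt Q$ and $\eta=q^{-1/2}$. Then $|u_k|\le\eta\le1/6$, $\sum u_k=V$ and $\sum u_k^2=1$. Formula (7) is unchanged if we replace $W_k$ by $u_k$ and $\zeta$ by
$$\tilde\zeta(s,v)=\chi(Qv/q)\,v^{-r/2}g(s/\sqrt v).$$
On the box $|s-V|\le1/2$, $|v-1|\le1/2$, every partial derivative of $\tilde\zeta$ is $O\{(1+|V|)^{-r}\}$, uniformly in $Q$ and $q$. This follows from (6), because derivatives of $\chi$ contribute only when $Q/q\le4$.

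Define the commuting shifts $\mathcal S_k\tilde\zeta(s,v)=\tilde\zeta(s-u_k,v-u_k^2)$ and the operators $B_j=\sum_ku_k^j\mathcal S_k^j$. By Newton's identities, $\Psi$ is obtained for $r=1,2,3$ by applying
$$B_1,\qquad B_1^2-B_2,\qquad B_1^3-3B_1B_2+2B_3,$$
respectively, to $\tilde\zeta$ and evaluating at $(V,1)$.

Treat $V$ as a constant. Taylor's formula and $\sum|u_k|^3\le\eta$ give
$$B_1=V-\partial_s+\mathcal R_1,\qquad B_2=1+\mathcal R_2,\qquad B_3=\mathcal R_3 .$$
Each $\mathcal R_j$ commutes with differentiation. Applied to a function at a point, it is bounded by a constant times $\eta$ times the largest derivative of order at most two within distance $j\eta$ of that point in each coordinate.

Expand the products. A term that contains some $\mathcal R_j$ has at most $r-1$ factors $V$, and it involves only points of the box because $3\eta\le1/2$. All such terms are therefore $O(\eta)$.

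The remaining terms add up to $\chi(Q/q)\,H_r(V-\partial_s)g(s)|_{s=V}$, where $H_1=x$, $H_2=x^2-1$ and $H_3=x^3-3x$ are the Hermite polynomials. With $H_0=1$,
$$H_r(V-\partial_s)g(s)\big|_{s=V}=\sum_{j=0}^r\binom rj(-1)^jH_{r-j}(V)\,g^{(j)}(V)=\mathcal L^rg(V).$$
Lemma 2 completes the proof. ∎

The last lemma shows that the biases in the two groups differ by an exponentially small multiple of a Cramér–von Mises distance. Let $\theta_b(P)$ be the expectation of the Kaplan–Meier estimate of the RMST from $b$ observations with law $P$. Let $\mathcal I(x)$ consist of the four sets $[0,x]\times\{e\}$ and $[0,x)\times\{e\}$, $e=0,1$. Define
$$d(x)^2=\sum_{I\in\mathcal I(x)}\{P_1(I)-P_2(I)\}^2,\qquad D=\int d(x)^2\,\omega(dx),$$
where $\omega$ is the sum of Lebesgue measure on $[0,1]$ and the laws of $X_{11}$ and $X_{21}$. Note that $D\le12$.

**Lemma 4.** *Let $p=\min_iP(X_{i1}\ge1)>0$, $b\ge2$ and $w=\theta_b(P_1)-\theta_b(P_2)$. For an absolute constant $C$,*
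$$|w-(\mu_1-\mu_2)|\le C\,b^3p^{-4}(1-p)^{b-2}\sqrt D .$$

*Proof.* Fix $t<1$ and a sample size $\nu\ge3$. Let $K_{\nu,t}$ be the Kaplan–Meier estimate at $t$ minus the average of its $\nu$ leave-one-out versions. Then $|K_{\nu,t}|\le1$ and
$$\theta_\nu(P)-\theta_{\nu-1}(P)=\int_0^1E_PK_{\nu,t}\,dt. \tag{8}$$

We first show that $K_{\nu,t}=0$ if at least two observed times are at least 1. This is a form of the jackknife identity of Stute and Wang (1994), and the following argument allows ties.

Delete a uniformly chosen patient. Consider an event time $u\le t$ with $a$ events among $y\ge2$ patients at risk. If the deleted patient is not at risk at $u$, the Kaplan–Meier factor remains $1-a/y$. Given that this patient is at risk, the product of the earlier factors is constant, and the factor at $u$ has mean
$$1-\frac{a-a/y}{y-1}=1-\frac ay .$$
Induction over the event times proves the claim.

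Next, change the laws of the $\nu$ observations from $P_2$ to $P_1$ one at a time. When the $j$th law is changed, condition on the other observations and regard $K_{\nu,t}$ as a function of $O_j=(x,e)$. This function has three properties:

- It vanishes if two of the other times are at least 1.
- It is constant on $\{x>t\}$. We may subtract this constant, since $P_1-P_2$ has total mass zero.
- For each $e$, it is constant on each interval into which $t$ and the other observed times cut $[0,t]$, the cut points themselves being treated as separate cells.

The $(P_1-P_2)$-mass of each cell is a difference of masses of sets in $\mathcal I(x)$, with $x$ an adjacent cut point. The integral of the function against $P_1-P_2$ is thus bounded in absolute value by
$$C\Bigl\{d(t)+\sum_{l\ne j}d(X_l)\Bigr\}\,\mathbf 1\{\text{at most one }X_l,\ l\ne j,\text{ is at least }1\}.$$

Among any $\nu-2$ observations, the probability that at most one reaches time 1 is at most $\nu(1-p)^{\nu-3}$. For the term $d(X_l)$ we apply this to the observations other than $j$ and $l$, which are independent of $X_l$. Taking expectations, summing over $j$ and integrating over $t$ gives
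$$\int_0^1|E_{P_1}K_{\nu,t}-E_{P_2}K_{\nu,t}|\,dt\le C\nu^3(1-p)^{\nu-3}\int d(x)\,\omega(dx)\le C\nu^3(1-p)^{\nu-3}\sqrt{3D}.$$

By consistency and boundedness, $\theta_\nu(P_i)\to\mu_i$. It remains to sum (8) over $\nu>b$ and use
$$\sum_{\nu>b}\nu^3(1-p)^{\nu-3}\le6(b+1)^3p^{-4}(1-p)^{b-2}.\qquad∎$$

## Appendix D. Proof of Theorem 3 and Corollary 2

*Step 1: construction.* Put
$$b=\lfloor n^{1/8}\rfloor,\qquad m=\lfloor n^{3/4}\rfloor,\qquad q=n^{1/4},\qquad \ell_i=\Bigl\lfloor\frac{n_i-b-3}{mb}\Bigr\rfloor .$$
Steps 1 and 2 require $n$ to exceed a threshold that does not depend on the distributions. Below that threshold we take all three tests to be the constant $\alpha$. Otherwise we use three disjoint sets of patients.

(a) Take $b$ patients from each group. Let $J=1$ if at least $\sqrt b$ of them have $X\ge1$ in each group, and let $J=0$ otherwise.

(b) Take three patients from each group, labeled $1,2,3$. Let $\widehat\omega$ be Lebesgue measure on $[0,1]$ plus unit masses at $X_{13}$ and $X_{23}$. In the manner of Lehmann (1951), put
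$$\widehat D=\int\sum_{I\in\mathcal I(x)}\ \prod_{j=1}^2\{\mathbf 1_I(O_{1j})-\mathbf 1_I(O_{2j})\}\;\widehat\omega(dx).$$
Then $E\widehat D=D$ and $|\widehat D|\le12$.

(c) Form $m\ell_i$ blocks of $b$ patients in group $i$, and estimate the RMST in each block. For $k=1,\dots,m$, let $W_k$ be the average of $\ell_1$ estimates from group 1 minus the average of $\ell_2$ estimates from group 2, using every block once. The $W_k$ are i.i.d., lie in $[-1,1]$, and have the mean $w$ of Lemma 4.

Choose $\rho_n\to1$ so slowly that, for $r=1,2,3$ and all large $n$, the corresponding function $g$ of Lemma 2 satisfies
$$\sup g\le n,\qquad C_gq^{-1/2}+12/n\le(1-\rho_n)\min(\alpha,1-\alpha). \tag{9}$$
This is possible because (9) holds eventually for each fixed $\rho$. Let $\Psi_r$ be the statistic (7), and define
$$\varphi_{1,n}=\alpha+J\Psi_1,\qquad \varphi_{r,n}=\alpha+J\Psi_r-\widehat D/n\quad(r=2,3).$$

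Both $\alpha$ and the values of $\psi_{r,\rho_n}$ lie in $[0,1]$, at distance at least $(1-\rho_n)\min(\alpha,1-\alpha)$ from its endpoints. So Lemma 3(b) and (9) show that $0\le\varphi_{r,n}\le1$ for all data.

At the end we average each test over reorderings within groups. This preserves its expectation, and it cannot increase its $L^1$-distance from the symmetric statistic $\psi_r(Z_n)$.

*Step 2: exactness and validity.* By independence and Lemma 3(a),
$$E\varphi_{r,n}-\alpha=(EJ)\,\Lambda_rw^r-\mathbf 1\{r\ge2\}D/n,\qquad 0\le\Lambda_r\le n^4. \tag{10}$$
If $P_1=P_2$, then $w=D=0$. All three tests are therefore exact.

The factor $J$ makes Lemma 4 uniform in $p$. Put $p_0=e^{-2}b^{-1/2}$ and $j=\lceil\sqrt b\,\rceil$, and assume $j\ge8$. If $p<p_0$, then
$$EJ\le\binom bjp^j\le(e\sqrt b\,p)^j\le e^{-j}(p/p_0)^8 .$$
If $p\ge p_0$, then $p^{-8}(1-p)^{2b-4}\le p_0^{-8}\exp(-e^{-2}\sqrt b)$. In both cases Lemma 4 gives, throughout $\mathcal M$,
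$$(EJ)\{w-(\mu_1-\mu_2)\}^2\le\gamma_nD,\qquad \gamma_n=C\,b^{10}\exp(-e^{-2}\sqrt b). \tag{11}$$
The sequence $\gamma_n$ decays faster than every power of $n$. We may therefore assume $n^4\gamma_n\le1/n$.

(i) Suppose $\mu_1\le\mu_2$. Then $w_+\le|w-(\mu_1-\mu_2)|$. Also $w^3\le w_+^2$, because $|w|\le1$. By (10) and (11),
$$E\varphi_{3,n}-\alpha\le(n^4\gamma_n-1/n)D\le0 .$$

(ii) If $\mu_1=\mu_2$, then (11) bounds $(EJ)w^2$ directly. The same inequality follows for $\varphi_{2,n}$.

(iii) Without censoring before $\tau$, the block estimates are unbiased. Then $w=\mu_1-\mu_2$, and (10) shows that $\varphi_{1,n}$ is valid. In general, if $\mu_1\le\mu_2$, then (10), (11) and $EJ\le1$ give
$$E\varphi_{1,n}-\alpha\le n^4(EJ)\,w_+\le n^4\sqrt{12\gamma_n},$$
which is $O(n^{-k})$ for every $k$.

*Step 3: a moment bound for the block estimates.* Fix an element of $\mathcal M$ with $\sigma>0$. Consider one block from group $i$, with estimate $\widetilde\mu$. Let $d^*$ be the largest absolute difference between its empirical law and $P_i$ over all sets in $\bigcup_x\mathcal I(x)$. We claim that $|\widetilde\mu-\mu_i|\le C_p\,d^*$, with $C_p$ depending only on $p$.

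This is trivial if $d^*>p/4$. Otherwise the empirical at-risk fraction is at least $p/2$ on $[0,1]$, and integration by parts gives $\sup_{t<1}|\widetilde A(t)-A_i(t)|\le C_pd^*$ for the Nelson–Aalen estimate $\widetilde A$. In Duhamel's equation
$$\widetilde S(t)-S_i(t)=-S_i(t)\int_{[0,t]}\frac{\widetilde S_-}{S_i}\,d(\widetilde A-A_i),$$
the integrand has supremum and variation at most $2/p$. A second integration by parts proves the claim.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sqrt b(\widetilde\mu-\mu_i)$ thus has bounded fourth moments. Together with asymptotic linearity, this yields
$$b\,E\Bigl\{\widetilde\mu-\mu_i-\frac1b\sum_{j\in\text{block}}\xi_i(O_{ij})\Bigr\}^2\to0. \tag{12}$$

*Step 4: asymptotic equivalence.* We have $P(J=1)\to1$ and $mb\ell_i/n_i\to1$.

Suppose first that $\mu_1=\mu_2$. Lemma 4 gives $\sqrt n\,w\to0$. The remainders in (12) are independent across blocks, so their variances add. Since the proportion of patients outside the blocks tends to zero,
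$$\frac{\sqrt n}{m}\sum_kW_k=\sqrt n\Bigl\{\frac1{n_1}\sum_j\xi_1(O_{1j})-\frac1{n_2}\sum_j\xi_2(O_{2j})\Bigr\}+o_P(1)=\sqrt n(\widehat\mu_1-\widehat\mu_2)+o_P(1).$$
The variables $\sqrt{n/m}\,W_k$ have second moments tending to $\sigma^2$ and bounded fourth moments. Hence $nQ/m^2\to\sigma^2$ in probability. It follows that $V-Z_n\to0$ and $Q/q\to\infty$ in probability.

If $\mu_1\ne\mu_2$, then $W_k\to\mu_1-\mu_2$ in $L^2$. Again $Q/q\to\infty$ in probability, and both $V$ and $Z_n$ diverge with the sign of $\mu_1-\mu_2$.

In either case, Lemma 3(b) and (9) give $\varphi_{r,n}=\psi_{r,\rho_n}(V)+o_P(1)$. Moreover, $\psi_{r,\rho_n}\to\psi_r$ uniformly outside any neighborhood of the finitely many jumps of $\psi_r$. Since $Z_n$ either is asymptotically standard normal or diverges, $\varphi_{r,n}-\psi_r(Z_n)\to0$ in probability. By boundedness the convergence also holds in $L^1$. ∎

*Proof of Corollary 2.* The upper bound is Theorem 2 in the least favorable direction, where $\lambda=\Delta/\sigma$. By the likelihood expansion in Appendix B, the alternatives (4) are contiguous to the base point. Theorem 3 therefore gives $E_f\varphi_{3,n}\to\Pi(\Delta/\sigma)$ for every $f$ with the given $\Delta$. The strict inequality holds because $\psi_1$ is the unique most powerful level-$\alpha$ test of $N(0,1)$ against $N(\Delta/\sigma,1)$. ∎
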